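\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tS}{{\widetilde\Sigma}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Extremal Distributions on Finitely Many Line Segments:\\
Mixability, Value-at-Risk and Basket Bounds\\ under Histogram Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
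Fix $n\ge3$ histograms, that is, probability densities on the line that are step functions with finitely many steps. We prove that if they can be coupled so that the sum of the coordinates lies in a given closed interval, then this can be done by a finite mixture of uniform distributions on line segments. No monotonicity, unimodality or symmetry is assumed. It follows that, for histogram marginals, such mixtures attain the worst-case Value-at-Risk of the sum and the least expectation of any convex piecewise linear function of the sum, such as a basket call payoff. For rational data, these sharp bounds are algebraic numbers, and a terminating algorithm decides whether the histograms are jointly mixable. The proof is a descent argument controlled by a quadratic inequality at the corners of the support. It gives no bound on the number of segments or on the running time.
\end{abstract}

\tableofcontents

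\section{Introduction}
When the marginal distributions of several risks are known and their dependence is not, sharp bounds on their total are values of the following optimisation problem. For $n\ge3$, let $\rho_1,\dots,\rho_n$ be probability densities on $\R$ with bounded support, and let $\mathcal D$ be the set of probability measures on $\R^n$ with these marginals. Write $S(\mathbf y):=y_1+\dots+y_n$. For a locally bounded Borel function $\varphi$, the problem is
\begin{equation}
\inf_{\Pb\in\mathcal D}\mathbb E_{\Pb}[\varphi(S)].
\label{eq:problem}
\end{equation}
The choice $\varphi=\one_{(-\infty,s)}$ governs the aggregation of \emph{Value-at-Risk} (VaR). The choice $\varphi=(\cdot-k)^+$ gives the lowest price of a basket call. The choice $\varphi=\one_{\R\setminus\{s\}}$ has value zero exactly when the sum can be made equal to $s$. If this is possible for some $s$, the marginals are called \emph{jointly mixable}.

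Problem~\eqref{eq:problem} belongs to the family studied by \citet{SM}, who ask where extremal distributions put their mass. For two assets they identify one line segment, in quantile coordinates, as the ``attractor'' of that mass (their Section~3.7). For VaR with more marginals they characterise extremality by exchanges of submeasures, and reach extremal distributions as weak limits of dyadic approximations (their Section~3.6). This leaves the geometry of the support undetermined.

Exact solutions for $n\ge3$ have relied on assumptions about shape. These include uniform densities (\citealp{GR}; \citealp{CW}), monotone or symmetric unimodal densities (\citealp{WW11,WW16}; \citealp{BLLW}), and identical concave densities \citep{PWW}. Other marginals are treated numerically (see \citealp{EPR}; \citealp{PW}). \citet{W15} records as open the characterisation of joint mixability, and also the description of a mixing distribution when one is known to exist (his Problems~8 and~9). \citet{ABV} record the same for the distribution that minimises a basket price.

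This paper makes three contributions for \emph{histograms}: densities that are step functions with finitely many steps, of arbitrary widths and heights, with gaps allowed. \textbf{i)}~It proves that any feasible constraint $S\in J$, for a closed interval $J$, can be met by a distribution on finitely many line segments, described by a finite algebraic system. \textbf{ii)}~It deduces that joint mixability of histograms with rational data is decidable. \textbf{iii)}~It shows that such distributions attain worst-case VaR and solve \eqref{eq:problem} for convex piecewise linear $\varphi$, so that these bounds are algebraic numbers for rational data.

Section~\ref{sec:method} states the main theorem, the propositions behind it and the decision procedure. Section~\ref{sec:app} treats mixability, VaR and basket options. Section~\ref{sec:disc} discusses what the results do and do not provide. The appendices contain the proofs.

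\section{Methodology}
\label{sec:method}
The argument has three parts. A problem with room for small perturbations has a solution on finitely many segments. A problem without such room splits into smaller problems, and an index bounding the number of steps does not increase. Splitting might continue for ever, but the pieces removed late in an infinite sequence can be reassembled into finitely many segments. Throughout, $n\ge3$.

\subsection{A Finite Formulation of the Sum Constraint}
\begin{definition}[\emph{Profiles and segment laws}]
A \emph{profile} is an $n$-tuple of compactly supported step functions with finitely many steps, identified when they agree almost everywhere. We view it as one function on $n$ disjoint copies of $\R$, the \emph{axes}. A finite positive measure on $\R^n$ has profile $\rho$ if its marginals have densities $\rho_1,\dots,\rho_n$.

A \emph{segment law} is the uniform distribution on a line segment along which $S$ is constant and no coordinate is constant. That value of $S$ is its \emph{level}. A \emph{polygonal} measure is a finite non-negative combination of segment laws.

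For a closed interval $J$, a profile is \emph{$J$-feasible} if it is the profile of a measure carried by $\{S\in J\}$. It is \emph{$J$-polygonal} if that measure can be chosen polygonal.
\end{definition}

Write $\at y$ for the unit mass at a point $y$ of an axis, and $\partial\rho$ for the distributional derivative of $\rho$. Then $\rho$ is $J$-polygonal exactly when, for some $N$, there are weights $w_k\ge0$ and points $\mathbf a^k,\mathbf b^k\in\R^n$, with $a_i^k\ne b_i^k$, such that
\begin{equation}
\sum_{k=1}^N w_k\,\frac{\at{a_i^k}-\at{b_i^k}}{b_i^k-a_i^k}=\partial\rho_i\quad(i\le n),
\qquad S(\mathbf a^k)=S(\mathbf b^k)\in J\quad(k\le N).
\label{eq:finite}
\end{equation}

\begin{theorem}[Finite-segment reduction]
\label{thm:main}
Let $n\ge3$ and let $J$ be a closed interval, possibly a point or unbounded. Every $J$-feasible profile is $J$-polygonal.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

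\noindent\textbf{Remarks: }Piecewise linear couplings are known to be dense (cf.\ the shuffles of \citealp{MST}). Density does not preserve the constraint $S\in J$, which at a sharp bound can be only just feasible. Finite-support reductions for moment problems do not apply either, since a prescribed density amounts to infinitely many constraints. The endpoints in \eqref{eq:finite} are unknowns, and cannot in general be placed on a rational grid (Section~\ref{sec:var}).

\subsection{Corners and Fronts}
The proof uses problems in which some combinations of intervals are forbidden.

\begin{definition}[\emph{Systems}]
A \emph{system} $\Sigma$ consists of a compact interval $J=[\alpha,\beta]$, with $\alpha\le\beta$, and the following data.
\begin{enumerate}
\item On each axis, finitely many disjoint bounded open intervals, the \emph{bins}, each with a positive \emph{height}.
\item A set of \emph{cells}. A cell is a product of bins, one from each axis, that meets $\{S\in J\}$.
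\end{enumerate}
The heights define the profile $\rho_\Sigma$. The \emph{domain} $\Gamma_\Sigma$ is the part of the union of the cells on which $S\in J$. A \emph{solution} is a measure on $\Gamma_\Sigma$ with profile $\rho_\Sigma$, and $\Sigma$ is \emph{feasible} if it has one.

The upper end $z$ of a bin is \emph{cornered} if $z+\sum_ja_j\ge\beta$ for every cell that uses the bin, where $(a_j,b_j)$ are the other bins of the cell. The lower end $z$ is cornered if $z+\sum_jb_j\le\alpha$ for every such cell. All other ends are \emph{free}.
\end{definition}

An end $y$ always belongs to a specified bin, even when two bins abut, and $m_y$ denotes the height of that bin. Put
\[
e^-_\Sigma:=\sum_{x\text{ free lower}}m_x\at x-\sum_{z\text{ cornered upper}}m_z\at z,\qquad
e^+_\Sigma:=\sum_{x\text{ free upper}}m_x\at x-\sum_{z\text{ cornered lower}}m_z\at z,
\]
so that $\partial\rho_\Sigma=e^-_\Sigma-e^+_\Sigma$. Let $H(\Sigma)$ be the sum of the heights of all bins. The total mass of $e^-_\Sigma$ is the \emph{index}
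\[
\Phi(\Sigma):=H(\Sigma)-\sum_{z\text{ cornered}}m_z .
\]

\begin{definition}[\emph{Fronts}]
A \emph{front at level $\gamma$} consists of two finite lists of points on the axes, \emph{suppliers} $x$ and \emph{consumers} $z$, with positive heights $m_x,m_z$. Repetitions are allowed. Each consumer $z$ has a non-empty set $\mathcal T(z)$ of tuples $\tau$ of suppliers, one on each of the other axes, with $z+\sum_{x\in\tau}x=\gamma$. Writing $\delta(\tau):=\sum_{x\in\tau}\delta_x$, we require
\begin{equation}
\sum_z m_z\min_{\tau\in\mathcal T(z)}\delta(\tau)^2\ \le\ \sum_xm_x\delta_x^2\qquad\text{for all }\delta=(\delta_x)\ge0.
\label{eq:front}
\end{equation}
The \emph{measure} of the front is $\sum_xm_x\at x-\sum_zm_z\at z$.
\end{definition}

\begin{proposition}[Corner inequality]
\label{prop:corner}
If $\Sigma$ is feasible, the ends defining $e^-_\Sigma$ form a front at level $\beta$, and those defining $e^+_\Sigma$ form a front at level $\alpha$. Moreover, $H(\Sigma)/2\le\Phi(\Sigma)\le H(\Sigma)$.
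\end{proposition}
\begin{proof} See Appendix~\ref{app:corner}. \end{proof}

\begin{proposition}[Rigidity of short increments]
\label{prop:rigid}
Consider a sequence of fronts at level $\gamma$ whose lists have fixed lengths, heights and axes, and whose points converge. Let $e_k$ be their measures and $e$ the limit. Suppose $T_k$ is a $\{\gamma\}$-feasible profile with $\partial T_k=e_k-e$ or $\partial T_k=e-e_k$. Then $T_k$ is $\{\gamma\}$-polygonal for all large $k$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:rigid}. \end{proof}

Fronts also arise as level sets of dual solutions. In the next statement the closed bins are treated as disjoint sets.

\begin{proposition}[Level sets of a dual solution]
\label{prop:dual}
Take bins with profile $\rho$, total height $H$ and least height $m_0$, and declare some products of bins to be \emph{allowed boxes}. Let $r$ be the profile of some measure on the allowed boxes, with $\frac45\rho\le r\le\rho$. Let $\varphi$ be convex, with Lipschitz derivative and $\varphi(s)/|s|\to\infty$ as $|s|\to\infty$.

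There are a minimiser $\Pb$ of $\int\varphi(S)\,d\Pb$ among measures on the allowed boxes with profile $r$, and a Lipschitz function $g$ on the closed bins, such that
\[
\Psi(\mathbf y):=\varphi(S(\mathbf y))+\sum_ig(y_i)
\]
is non-negative on the closed allowed boxes and vanishes $\Pb$-a.e. With $p:=g'$, the following hold.
\begin{enumerate}
\item[(a)] $p(y_i)=-\varphi'(S(\mathbf y))$ for all $i$ and $\Pb$-a.e.\ $\mathbf y$.
\item[(b)] For every $q$, each of $\{p>q\}$ and $\{p\ge q\}$ agrees a.e.\ with a union of at most $2H/m_0$ subintervals of bins.
\item[(c)] Take the maximal intervals of $\{p>q\}$ within bins. Their lower ends, as suppliers, and those of their upper ends that are interior to bins, as consumers, form a front at level $\min\{s:\varphi'(s)=-q\}$. The heights are the values of $r$ just inside the intervals. Each $(z,\tau)$ with $\tau\in\mathcal T(z)$ is a zero of $\Psi$ in a closed allowed box.
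\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:dual}. \end{proof}

\noindent\textbf{Remarks: }The existence of $\Pb$ and $g$, and part (a), are standard consequences of duality \citep{K}. The proof of (c) uses the familiar exchange of two coordinates (cf.\ \citealp{R83}), and \eqref{eq:front} is obtained from piecewise linear test functions like those of \citet{EP}. The essential feature of (b) is that the bound is independent of $\varphi$ and $q$. It comes from the factor $(n-1)^2\ge4$ that \eqref{eq:front} gives for constant $\delta$.

\subsection{Descent and the Decision Procedure}
A \emph{block} is an $n$-tuple of bounded intervals of positive lengths, none longer than the others combined. Its level is the sum of their midpoints, and its profile consists of the uniform probability densities on them. A block of level $\gamma$ has a $\{\gamma\}$-polygonal profile (Lemma~\ref{lem:block}). A block is \emph{interior} to $\Sigma$ if its level is in $J$ and its closed intervals lie in the bins of one cell.

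A system is \emph{reduced} if some solution charges every cell, and every point of every bin is a coordinate of a point of $\Gamma_\Sigma$. It is \emph{flexible} if, for the profile $\sigma$ of each interior block, there is an $\eps>0$ for which $\rho_\Sigma-\eps\sigma$ is the profile of a measure on $\Gamma_\Sigma$.

\begin{proposition}[Flexible systems]
\label{prop:flex}
If $\Sigma$ is reduced and flexible, then $\rho_\Sigma$ is $J$-polygonal.
\end{proposition}
\begin{proof} See Appendix~\ref{app:flex}. \end{proof}

Say that $\tS$ \emph{lies in} $\Sigma$ if each of its bins is contained in a bin of $\Sigma$ of the same height, and each of its cells is contained in a cell of $\Sigma$. Write $\tS\preceq\Sigma$ if, in addition, both have the interval $J$ and
\begin{equation}
\rho_\Sigma=T^-+\rho_\tS+T^+,\qquad \partial T^-=e^-_\Sigma-e^-_\tS,\qquad \partial T^+=e^+_\tS-e^+_\Sigma,
\label{eq:order}
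\end{equation}
where $T^-$ is $\{\beta\}$-feasible and $T^+$ is $\{\alpha\}$-feasible. The third identity follows from the first two. The relation $\preceq$ is reflexive and transitive, and it preserves $\Phi$.

\begin{proposition}[Descent]
\label{prop:descent}
Let $\Sigma$ be reduced but not flexible, and suppose $\rho_\Sigma$ is not $J$-polygonal. Then some feasible system $\tS$ lying in $\Sigma$ has a profile that is not $J$-polygonal and satisfies one of the following:
\begin{enumerate}
\item[(i)] $\alpha<\beta$, and its interval is $\{\alpha\}$ or $\{\beta\}$;
\item[(ii)] its interval is $J$, and $\Phi(\tS)<\Phi(\Sigma)$;
\item[(iii)] $\tS\preceq\Sigma$ and $\tS\ne\Sigma$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:descent}. \end{proof}

\noindent\textbf{Remarks: }The alternative between flexibility and descent follows the pattern of facial reduction \citep{BW}. In finite dimensions that process stops because the dimension drops. Here the index keeps the number of bins bounded, and Proposition~\ref{prop:rigid} deals with infinite descents.

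\begin{algo}[\emph{Feasibility of $S\in J$ for rational histograms and rational $J$}]
\label{alg}
For $N=1,2,\ldots$ do the following.
\begin{enumerate}
\item Decide whether \eqref{eq:finite} has a real solution with $N$ segments. If so, return one.
\item Decide whether non-negative masses can be put on the closed dyadic cubes of side $2^{-N}$ that meet $\{S\in J\}$, so that each dyadic interval of that length, on each axis, receives its prescribed probability. If not, return ``infeasible''.
\end{enumerate}
\end{algo}
Step~2 is a finite linear programme. Step~1 uses the theorem of \citet{T} that first-order formulas over the ordered field $\R$, with rational coefficients, admit effective quantifier elimination.

\section{Applications}
\label{sec:app}
In this section $\rho_1,\dots,\rho_n$ are histograms and $n\ge3$. A histogram is \emph{rational} if its heights and breakpoints are rational.

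\subsection{Joint Mixability and the Possible Distributions of a Sum}
\begin{theorem}
\label{thm:decide}
For rational histograms and a closed interval $J$ with rational or infinite endpoints, Algorithm~\ref{alg} terminates and decides whether some $\Pb\in\mathcal D$ has $\Pb(S\in J)=1$. In particular, joint mixability of rational histograms is decidable. So is the question of whether a rational histogram is the density of a sum of two or more random variables with given rational histogram densities.
\end{theorem}
\begin{proof} See Appendix~\ref{app:app}. \end{proof}

\noindent\textbf{Remark: }For two summands the last question is the three-direction problem of \citet{ARSSS}. Uniform summands are studied by \citet{MWW} and \citet{CK}. \citet{H} proves NP-completeness of the analogous problem of rearranging a matrix. There, finiteness is part of the input, whereas here it comes from Theorem~\ref{thm:main}.

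\subsection{Worst-Case Value-at-Risk under Histogram Marginals}
\label{sec:var}
For $\eta\in[0,1)$, the worst-case VaR is
\[
\operatorname{VaR}^{\rm upper}_\eta:=\sup\{s:\ \Pb(S\ge s)\ge1-\eta\text{ for some }\Pb\in\mathcal D\}.
\]
\begin{theorem}
\label{thm:var}
Both $\operatorname{VaR}^{\rm upper}_\eta$ and $\sup_{\Pb\in\mathcal D}\Pb(S\ge s)$ are attained by polygonal members of $\mathcal D$. If the histograms, $\eta$ and $s$ are rational, both are algebraic numbers, and it is decidable whether $\operatorname{VaR}^{\rm upper}_\eta\ge s$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:app}. \end{proof}

The values need not be rational. The following instance of the construction of \citet{WW11} shows this. Take three copies of the density $\frac34\one_{(0,1)}+\frac18\one_{(1,3)}$, and put
\[
a:=\tfrac19(8-\sqrt{10}),\qquad b:=3-3a,\qquad s:=2a+b=\tfrac19(19+\sqrt{10}).
\]
Put mass $\frac38\,dt$ on $(t,t,3-3t)$, $0<t<a$, and on its two cyclic permutations. This uses all the marginal mass outside $(a,b)$, with $S\ge s$. On $(a,b)$ the normalised density is non-increasing with mean $a+(b-a)/3=s/3$. Wang and Wang prove that three copies of a monotone density on $(a,b)$ are jointly mixable when the mean lies in the closed middle third of $(a,b)$. Hence $S\ge s$ is feasible.

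For $c\ge b$, put $\psi_c(y):=\min\{1,(y-a)^+/(c-a)\}$. Then $\sum_i\psi_c(y_i)\ge1$ on $\{S\ge2a+c\}$. The expectation of this sum is $1$ for $c=b$, by the coupling above, and less than $1$ for $c>b$. Thus $\operatorname{VaR}^{\rm upper}_0=s$.

\subsection{Sharp Lower Bounds for Multi-Asset Basket Options}
\begin{theorem}
\label{thm:basket}
If $\varphi$ is convex and piecewise linear with finitely many pieces, a polygonal member of $\mathcal D$ solves \eqref{eq:problem}. If the histograms and the coefficients of $\varphi$ are rational, the value is algebraic, and it is decidable whether it is at most a given rational number.
\end{theorem}
\begin{proof} See Appendix~\ref{app:app}. \end{proof}

\section{Discussion: Interpretation, Convergence, and Extensions}
\label{sec:disc}
The quantile function of a histogram is piecewise linear, so a polygonal coupling also lives on finitely many segments in quantile coordinates. Thus the single attracting segment of the two-asset problem has a counterpart for any number of histogram marginals: a finite union of segments, whose endpoints and masses solve \eqref{eq:finite}. The results concern one extremal distribution. Others may have supports of higher dimension.

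For rational histograms, the thresholds computed from dyadic quantile cells are rational, so they never equal the value found in Section~\ref{sec:var}. By contrast, let $v_N$ be the best VaR achieved with $N$ segments. Each $v_N$ can be computed exactly once such couplings exist, and $v_N=\operatorname{VaR}^{\rm upper}_\eta$ for all large $N$. We have no bound on the first such $N$. We can decide whether the sharp bound reaches a given rational threshold, but we have no stopping rule that certifies $v_N$ as the exact value.

The proof needs heights bounded away from zero in Proposition~\ref{prop:dual}(b), and exactly constant heights in Proposition~\ref{prop:rigid}. It does not cover atoms or general piecewise polynomial densities, and Theorem~\ref{thm:basket} does not cover strictly convex $\varphi$. An effective bound on $N$, or a finite description of dual solutions, would be the natural next step.

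\section*{Supplementary Material / Appendices}
One fact is used repeatedly. If measures on a fixed compact set have profiles converging in $L^1$ to $\rho$, then they have a weak limit point, and it has profile $\rho$. In particular, the limit gives no mass to a set on which some coordinate is constant.

\appendix
\section{Auxiliary Lemmas and Proof of Proposition~\ref{prop:corner}}
\label{app:corner}
The first lemma makes explicit the criterion for uniform distributions in \citet[Theorem~3.1]{WW16}.

\begin{lemma}
\label{lem:block}
The profile of a block of level $\gamma$ is $\{\gamma\}$-polygonal.
\end{lemma}
\begin{proof}
Centre all intervals at $0$. While more than three remain, couple the two shortest comonotonically and replace them by their sum. Its length is at most half the total. So it suffices to treat three intervals, with half-lengths $a,b,c$.

The numbers $\lambda_1:=b+c-a$, $\lambda_2:=a+c-b$ and $\lambda_3:=a+b-c$ are non-negative, and at most one is zero. Consider the points
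\[
v_1=(a,-b,b-a),\qquad v_2=(c-b,b,-c),\qquad v_3=(-a,a-c,c)
\]
of the plane $S=0$. Spread masses $\lambda_1\lambda_3$, $\lambda_1\lambda_2$, $\lambda_2\lambda_3$ uniformly on $v_1v_2$, $v_2v_3$, $v_3v_1$, respectively. In the first coordinate the third side covers $[-a,a]$. The other two cover $[c-b,a]$ and $[-a,c-b]$, both with density $\lambda_1$. So that marginal is uniform, and the others are uniform by cyclic symmetry. A side of positive mass has no constant coordinate. Now normalise.
\end{proof}

\begin{lemma}
\label{lem:weights}
Suppose \eqref{eq:front} holds with its right-hand side multiplied by $\theta\in(0,1]$. Then there are $w_{z\tau}\ge0$ with $\sum_{\tau\in\mathcal T(z)}w_{z\tau}=m_z$ and
$\sum_{z,\tau}w_{z\tau}\delta(\tau)^2\le\theta\sum_xm_x\delta_x^2$ for all real $\delta$.
\end{lemma}
\begin{proof}
The function $\sum w_{z\tau}\bigl(\sum_{x\in\tau}\sqrt{\lambda_x}\bigr)^2-\theta\sum m_x\lambda_x$ is linear in $w$, on a compact polytope. It is continuous and concave in $\lambda$ on the unit simplex, since each $\sqrt{\lambda_x\lambda_{x'}}$ is concave. Its max--min is at most $0$, so the minimax theorem gives one $w$ that works for all $\delta\ge0$. For real $\delta$, use $|\delta(\tau)|\le|\delta|(\tau)$.
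\end{proof}

\begin{lemma}
\label{lem:test}
Let a measure $Q$ have a profile. Take finitely many distinct suppliers $x$, with density $m_x>0$ just to their right, and finitely many distinct consumers $z$, with density $m_z>0$ just to their left. Suppose that, for some $c>0$, $Q$-almost every point with a coordinate $z-u$, $0<u<c$, has other coordinates $x+u_x$ $(x\in\tau)$ for some $\tau\in\mathcal T(z)$, where $u_x>0$ and $\sum u_x\le u$. Then \eqref{eq:front} holds. The mirror-image statement also holds.
\end{lemma}
\begin{proof}
Decrease $c$ until the intervals $(x,x+c)$ and $(z-c,z)$ are disjoint and the density is constant on each. By homogeneity, assume $n\max\delta<c$. Put $\Delta_z:=\min_\tau\delta(\tau)$. For $0<u<c$, set
\[
\psi(x+u):=(\delta_x-u)^+,\qquad\psi(z-u):=-(\Delta_z-u)^+,
\]
and set $\psi:=0$ elsewhere. Since $\sum_{x\in\tau}(\delta_x-u_x)^+\ge(\Delta_z-u)^+$, we have $\sum_i\psi(y_i)\ge0$ $Q$-a.e. Its integral is $\frac12\sum m_x\delta_x^2-\frac12\sum m_z\Delta_z^2$.
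\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corner}]
Let $z$ be a cornered upper end. Consider a point of a closed cell using its bin, with $S\in J$ and coordinates $z-u$ and $a_j+u_j$. Then
\begin{equation}
\sum_ju_j\le u-\Bigl(z+\sum_ja_j-\beta\Bigr).
\label{eq:near}
\end{equation}
Choose $c>0$ below every positive value of the bracket, and of its analogue for cornered lower ends, and below half of every bin length. If $u<c$, the bracket vanishes. Let $\mathcal T(z)$ consist of the tuples $(a_j)$ from cells where it vanishes. This set is non-empty because a solution has mass near $z$. Each such $a_j$ is free: adding to it the upper ends of the other bins gives $\beta+\sum_{k\ne j}(b_k-a_k)>\alpha$, since $n\ge3$.

Lemma~\ref{lem:test}, applied to a solution, now gives \eqref{eq:front}. Taking $\delta\equiv1$ shows that the cornered upper ends have total height at most $H/4$. Lower ends are symmetric.
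\end{proof}

The case $u=0$ of \eqref{eq:near} gives a fact needed later.
\begin{itemize}
\item[(V)] If a point of a closed cell has $S\in J$ and one coordinate at a cornered end, then all its other coordinates are at free ends.
\end{itemize}

\section{Proof of Proposition~\ref{prop:rigid}}
\label{app:rigid}
\begin{proof}
Let $Z$ be the finite set of limit points on the axes. For $y$ near $Z$, let $u(y)$ be $y$ minus the nearest point of $Z$. Sums of points of $Z$, one from each axis, take finitely many values. Hence a point with $S=\gamma$ and all coordinates close enough to $Z$ satisfies $\sum_iu(y_i)=0$.

Fix a large $k$, and write $u_x,u_z$ for the displacements of the points of the $k$-th front from their limits. Then $u_z=-u(\tau)$ for every $\tau\in\mathcal T(z)$. Let $T$ be the compactly supported primitive of $e_k-e$, so that $T_k=\pm T$. A supplier contributes to $T$ on the interval between its position and its limit. The contribution is $m_x$ if $u_x<0$, and $-m_x$ if $u_x>0$. A consumer contributes in the same way with the opposite signs. In particular, $T$ is supported near $Z$.

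\step{Step 1: equality in the corner inequality.}
Integrating $\sum_iu(y_i)=0$ against a measure on $\{S=\gamma\}$ with profile $T_k$ gives $\int uT=0$. That is,
\[
\sum_zm_zu_z^2=\sum_xm_xu_x^2 .
\]
Take weights from Lemma~\ref{lem:weights} with $\theta=1$. The quadratic form $F(\delta):=\sum m_x\delta_x^2-\sum w_{z\tau}\delta(\tau)^2$ is positive semidefinite, and $0=F(u)\ge F(|u|)\ge0$. So both $u$ and $|u|$ lie in its kernel:
\begin{equation}
m_xu_x=\sum_{z,\ \tau\ni x}w_{z\tau}\,u(\tau),\qquad m_x|u_x|=\sum_{z,\ \tau\ni x}w_{z\tau}\,|u|(\tau).
\label{eq:kernel}
\end{equation}
Also $|u(\tau)|=|u|(\tau)$ whenever $w_{z\tau}>0$. With the second identity in \eqref{eq:kernel}, this shows that on each such tuple the $u_x$ are all negative, all positive, or all zero.

\step{Step 2: segments.}
For each $(z,\tau)$ with $w_{z\tau}>0$ and $u(\tau)\ne0$, spread mass $w_{z\tau}|u(\tau)|$ uniformly on the segment joining $(z,\tau)$ to the tuple of its limit points. This is a multiple of a segment law of level $\gamma$. Together these segments put density $m_z$ on the interval of each consumer and, by \eqref{eq:kernel}, density $m_x$ on the interval of each supplier. Let $R_-$ and $R_+$ be the total profiles of the segments with $u(\tau)<0$ and $u(\tau)>0$. Then $T=R_--R_+$.

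\step{Step 3: only one sign occurs.}
Suppose $T_k=T$. Let $\chi:=n-1$ where $u>0$ and $\chi:=-1$ where $u<0$. At a point with $l$ positive and $n-l$ negative displacements, $\sum_i\chi(y_i)=n(l-1)$. Displacements that sum to zero have $l\ge1$, so $\int\chi T_k\ge0$. The segments in $R_-$ have $l=1$, and those in $R_+$ have $l=n-1\ge2$. Hence $R_+=0$ and $T_k=R_-$. If $T_k=-T$, exchanging the two signs gives $T_k=R_+$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dual}}
\label{app:dual}
\begin{proof}
\emph{Step 1: duality.}
Admit every product of bins, but add a constant $L$ to the cost $\varphi(S)$ on those that are not allowed. Suppose a measure with profile $r$ gives them mass $\mu>0$, and let $w$ be its array of box masses. The distance to a non-empty polyhedron is at most a constant times the violation of its constraints \citep{Ho}. So some non-negative array $w'$ on the allowed boxes has the same bin totals and satisfies $\|w-w'\|_1\le C\mu$.

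Scale the measure down to mass $\min(w,w')$ on each box. The unused marginals have the bin totals of $(w'-w)^+$. Couple their normalised restrictions to bins independently, with these box masses. This changes $\int\varphi(S)$ by at most a constant times $\mu$. So, for large $L$, every minimiser is carried by the allowed boxes.

For a continuous cost on a product of compact metric spaces, a minimiser $\Pb$ exists and the dual problem is attained by bounded Borel functions \citep{K}. This gives $g$ such that the cost plus $\sum_ig(y_i)$ is non-negative everywhere and zero $\Pb$-a.e. On each axis in turn, replace $g$ by the smallest function preserving this inequality. On each bin the result is a supremum of functions $-\varphi(\cdot+s)+\text{const}$ with $s$ bounded. It is therefore Lipschitz, and becomes convex after a quadratic is added. So $p$ has bounded variation and no downward jumps. Differentiating $\Psi$ at its zeros gives (a), since the marginals have densities.

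\step{Step 2: part (c), when $\{p>q\}$ is a.e.\ a finite union of intervals.}
Call its maximal intervals positive, and let $\gamma$ be the level stated in (c). Let $z$ be a consumer on axis $i$. Fix a set of full $\Pb$-measure on which $\Psi=0$, (a) holds, and a coordinate lies in a positive interval exactly when $p>q$ there. Take points of this set, all in one box, whose $i$-th coordinates increase to $z$ and which converge to some $\mathbf y$. Then $\Psi(\mathbf y)=0$. Eventually all their coordinates lie in positive intervals, and their sums are below $\gamma$. Since $q\le p(z-)\le p(z+)\le q$, part (a) gives $S(\mathbf y)=\gamma$.

For $j\ne i$, the point $y_j$ is the lower end of a positive interval. Otherwise $p>q$ a.e.\ just to its left, in the same bin. Raising $y_i$ and lowering $y_j$ by a small $h$ would then give
\[
\Psi=\int_z^{z+h}p-\int_{y_j-h}^{y_j}p<0 .
\]
Let $\mathcal T(z)$ consist of the tuples $(y_j)_{j\ne i}$ obtained in this way. By compactness, almost every point with $i$-th coordinate $z-u$, for small $u$, has other coordinates $x+u_x$ with $x\in\tau\in\mathcal T(z)$ and $u_x>0$. Since $S<\gamma$, we have $\sum u_x\le u$. Lemma~\ref{lem:test} gives (c).

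\step{Step 3: counting.}
By the coarea formula, Step~2 applies to almost every $q$. Let $A$ and $B$ be the sums of the bin heights over suppliers and over consumers. At most one positive interval per bin reaches the bin's upper end, so $A\le B+H$. Taking $\delta\equiv1$ in \eqref{eq:front} gives $\frac{16}5B\le A$. Thus $A\le2H$, and there are at most $2H/m_0$ positive intervals. Every set $\{p>q\}$ or $\{p\ge q\}$ is a monotone limit of such level sets, which proves (b). Step~2 then applies to every $q$.
\end{proof}

\section{Proof of Proposition~\ref{prop:flex}}
\label{app:flex}
\begin{proof}
Write $\rho:=\rho_\Sigma$ and $\Gamma:=\Gamma_\Sigma$. Call a profile \emph{realisable} if it is the profile of a measure on $\Gamma$. Call it \emph{finite} if it is a finite non-negative combination of profiles of blocks that lie in cells and have level in $J$. Finite profiles are realisable and $J$-polygonal. Let $\mathcal C$ be the space of profiles with compact support in the open bins, and let $\mathcal V\subseteq\mathcal C$ be the span of the profiles of interior blocks. Take $c$ as after \eqref{eq:near}.

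\step{Step 1: a member of $\mathcal C$ that is a difference of realisable profiles lies in $\mathcal V$.}
Let $\Lambda$ be a linear functional on $\mathcal C$ that vanishes on $\mathcal V$. Every point of a bin is a coordinate of a point of $\Gamma$. So each short interval near it belongs to an interior block whose other intervals have a common fixed length. We may shorten that interval about its midpoint and still have a block. Thus, locally, $\Lambda$ sends the uniform probability density on a short interval to a number $f(y)$ depending only on the midpoint $y$.

Joining two adjacent short intervals, with lengths $\ell,\ell'$ and midpoints $y,y'$, gives
\[
f\Bigl(\frac{\ell y+\ell'y'}{\ell+\ell'}\Bigr)=\frac{\ell f(y)+\ell'f(y')}{\ell+\ell'} .
\]
Here $y\ne y'$ are arbitrary nearby points and the ratio $\ell/\ell'$ is arbitrary. So $f$ is affine on each bin, and $\Lambda v=\int fv$. Small blocks show that $\sum_if(y_i)=0$ on $\Gamma$. Hence $\Lambda$ vanishes on the differences in question, which proves the claim.

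\step{Step 2: absorbing a remainder.}
We find a finite-dimensional space $V\subseteq\mathcal C$ and a constant $C$ with the following property. If $u\ge0$ is a profile on the bins that vanishes within $c$ of the cornered ends, then $u+v$ is finite for some $v\in V$ with $\|v\|_1\le C\|u\|_1$.

Let $y$ be a point of a bin or a free end. It is a coordinate of a point with $S\in J$ whose other coordinates lie in the other open bins of a cell. On any compact set of such $y$, those other coordinates can be kept at some fixed positive distance from the ends. Let $4h$ be such a distance for the points at least $c$ from the cornered ends.

It suffices to treat $u$ uniform on an interval of length at most $h$. Put that interval in a block whose other intervals have length $h$ and are centred at the coordinates just described. Extend each of those to an interval with endpoints in $h\mathbb Z$, by adding on both sides intervals of lengths in $[h,2h]$, with the same density. The extended intervals stay at least $h$ from the ends and come from a finite family. Put their indicators in $V$. It remains to absorb the added intervals.

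Choose $h'\le h$ so that $2h'$ is a distance as above for the points at least $h$ from all ends. Fix a finite $h'/4$-net of those points in each bin, and one such point of $\Gamma$ for each net point. Cut the added intervals into pieces of lengths in $[h'/2,h']$. After relabelling the axes, a piece $I$ has midpoint $y_1+t$, where $\mathbf y$ is one of the fixed points and $|t|\le h'/4$. Use the two blocks that begin
\[
\bigl(I,\ (y_2,y_2+h'),\ (y_3-h',y_3-2t),\dots\bigr),\qquad
\bigl(I,\ (y_2-h',y_2),\ (y_3-2t,y_3+h'),\dots\bigr),
\]
and whose further intervals have length $h'$ and midpoints $y_j$. They are blocks because $2|t|\le|I|\le h'$, and both have level $S(\mathbf y)$. Give them weights in the ratio $(h'-2t):(h'+2t)$. The third marginal is then uniform on $(y_3-h',y_3+h')$. So every marginal but the first is a combination of indicators from a fixed finite family. Add these to $V$.

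\step{Step 3: the corners have spare capacity.}
For both fronts of Proposition~\ref{prop:corner}, \eqref{eq:front} is strict when $\delta\ne0$. Indeed, suppose $\delta_x>0$ and scale $\delta$ to be small. Some interior block has one interval within $\delta_x$ of the free end $x$, and its other intervals outside the support of the function $\psi$ of Lemma~\ref{lem:test}. On that block $\sum_i\psi(y_i)>0$, and by flexibility some solution charges it.

By compactness, Lemma~\ref{lem:weights} applies with some $\theta<1$. Let $B$ be the non-negative matrix given by $(B\delta)_x:=m_x^{-1}\sum_{z,\tau\ni x}w_{z\tau}\delta(\tau)$. It is self-adjoint for the weights $m_x$, with spectrum in $[0,\theta]$. Thus $d:=\sum_{k\ge0}B^k\one$ is positive and $Bd=d-\one$. Put $\xi_{\tau x}:=d_x/d(\tau)$. For some $\kappa\in(0,1)$ and every free end $x$,
\begin{equation}
\sum_{z,\ \tau\ni x}w_{z\tau}/\xi_{\tau x}\le(1-\kappa)m_x .
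\label{eq:spare}
\end{equation}
The \emph{ray} $(z,\tau)$ consists of the points of the corresponding cell whose coordinates are at distance $t$ from $z$ and $\xi_{\tau x}t$ from each $x\in\tau$, for $0<t<c$. It lies in $\Gamma$, and its subsegments define blocks.

\step{Step 4: approximation under a step bound.}
Suppose a measure on $\Gamma$ has marginal densities at most a profile $b$. Then these densities are $L^1$-limits of finite profiles that are at most $b$.

To see this, discard the points with a coordinate within $\lambda$ of a jump of $b$ or an end of a bin. Replace each remaining point by the block of intervals of length $\lambda$ centred at it, and multiply by $1-\lambda$. The new marginals are at most $(1-\lambda)b$, and converge in $L^1$ as $\lambda\to0$. For fixed $\lambda$, replace the mixing measure by a large sample from it. The marginals converge uniformly, by the Glivenko--Cantelli theorem, and they vanish where $b=0$.

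\step{Step 5: approximation that is exact near the cornered ends.}
Let $\hat\rho$ be realisable, with $|\hat\rho-\rho|\le\kappa\rho/4$. We construct finite profiles $a\le\hat\rho$ that equal $\hat\rho$ within $c$ of the cornered ends, with $\|\hat\rho-a\|_1$ arbitrarily small. Constants $C_1,C_2,\ldots$ depend only on $\Sigma$.

Fix $\eps\in(0,1)$, and then a large $K>1$. Choose a non-decreasing step function $\zeta$ on $(0,\infty)$ that vanishes on some $(0,t_0)$, equals $1-\eps$ on $[\eps c,\infty)$, and satisfies $\zeta(Ks)-\zeta(s)\le\kappa\eps/4$ for all $s$. Small jumps at points separated by ratios greater than $K$ achieve this.

For $\mathbf y\in\Gamma$, let $t(\mathbf y)$ be the least distance from a coordinate to a cornered end of its bin, capped at $c$. By \eqref{eq:near}, at most one coordinate is within $c$ of such an end. Take a measure on $\Gamma$ with profile $\hat\rho$. Delete the points having a coordinate within $t(\mathbf y)/K$ of a free end of its bin, and multiply by $\zeta(t(\mathbf y))$. The deleted points with $t(\mathbf y)\le t$ have mass at most $C_1t/K$. The resulting marginals are at most
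\[
b:=\begin{cases}\zeta(t)\hat\rho&\text{at distance }t<c\text{ from a cornered end},\\
\zeta(Ks)\hat\rho&\text{at distance }s<c\text{ from a free end},\\
(1-\eps)\hat\rho&\text{elsewhere}.\end{cases}
\]
By Step~4, approximate them to within $t_0/K$ in $L^1$ by a finite profile $a_1\le b$. Then $\|\hat\rho-a_1\|_1\le C_2(\eps+1/K)$. At each cornered end, $b-a_1$ vanishes within distance $t_0$, and has integral at most $C_3t/K$ within distance $t\le c$.

Next put mass $(w_{z\tau}/m_z)(1-\zeta(t))\hat\rho\,dt$ on each ray, where $\hat\rho$ is evaluated at distance $t$ from $z$. This gives a finite profile $a_2$ equal to $\hat\rho-b$ near the cornered ends. At distance $s<c$ from a free end $x$, \eqref{eq:spare} and the monotonicity of $\zeta$ give
\[
a_2\le(1+\tfrac\kappa4)(1-\kappa)(1-\zeta(s))m_x\le(1-\tfrac\kappa2)(1-\zeta(s))\hat\rho .
\]
Consequently, there,
\[
\hat\rho-a_1-a_2\ge\bigl[\tfrac\kappa2(1-\zeta(s))-(\zeta(Ks)-\zeta(s))\bigr]\hat\rho\ge\tfrac{\kappa\eps}4\hat\rho .
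\]

Finally, cover $b-a_1$ near each cornered end $z$. Fix $\tau\in\mathcal T(z)$. Cut the support of $b-a_1$ there into finitely many intervals of constancy, so that one with midpoint at distance $t$ from $z$ has length at most $t/(n-1)$. Complete it to a block by intervals of length $t/(n-1)$ centred at distance $t/(n-1)$ from the ends in $\tau$. This gives a finite profile $a_3$. At distance $s$ from a free end, only blocks with $\frac23(n-1)s\le t\le2(n-1)s$ contribute. Their total mass is at most $C_4s/K$ and their lengths are at least $2s/3$, so $a_3\le C_5/K$ there.

For large $K$ this is at most $\kappa\eps\hat\rho/4$. Then $a:=a_1+a_2+a_3$ has the required properties, with $\|\hat\rho-a\|_1\le C_2(\eps+1/K)$.

\step{Step 6: convexity.}
Let $V_0:=V\cap\mathcal V$. By flexibility and convexity, $\hat\rho:=\rho+v$ is realisable for all small $v\in V_0$. Apply Step~2 to $\hat\rho-a$. It follows that $\hat\rho+v'$ is finite for arbitrarily small $v'\in V$, and $v'\in V_0$ by Step~1. So the convex set $\{v\in V_0:\rho+v\text{ is finite}\}$ is dense in a neighbourhood of $0$ in the finite-dimensional space $V_0$. It therefore contains $0$.
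\end{proof}

\section{Proof of Proposition~\ref{prop:descent}}
\label{app:descent}
\begin{proof}
Write $\rho:=\rho_\Sigma$ and $\Gamma:=\Gamma_\Sigma$. Let $\Pb$ be a solution that charges every cell. Take an interior block with profile $\sigma$ such that $r_\eps:=\rho-\eps\sigma$ is not the profile of a measure on $\Gamma$ for any $\eps>0$. Below, $\eps\to0$ along a sequence, and we pass to subsequences freely.

\step{Step 1: penalised problems.}
Let $\varphi(s):=\operatorname{dist}(s,J)^2$, with the cells as allowed boxes. For a large constant $C$, the profile $C\rho-\sigma$ is non-negative. Its bin totals are those of a non-negative array of cell masses, namely $C$ times the array of $\Pb$, less one unit on the block's cell. By independent coupling within cells, it is the profile of a measure $Q$ on the cells. Thus $(1-C\eps)\Pb+\eps Q$ has profile $r_\eps$ and cost $O(\eps)$.

Proposition~\ref{prop:dual} supplies $\Pb_\eps$, $g_\eps$, $p_\eps$ and $\Psi_\eps$. The optimal value $v_\eps$ is positive, by the choice of $\sigma$, and tends to $0$. By part (a), all coordinates have the same value of $p_\eps$, and $\int p_\eps^2\,d\Pb_\eps=4v_\eps$. Moreover, $p_\eps>0$ means $S<\alpha$, and $p_\eps<0$ means $S>\beta$. Every weak limit of restrictions of the $\Pb_\eps$ is carried by $\Gamma$.

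\step{Step 2: a gap that is not polygonal.}
The profiles $r_\eps\one_{\{p_\eps>q\}}$ and $r_\eps\one_{\{p_\eps\ge q\}}$, for $q\in\R$, form a compact totally ordered subset of $L^1$. By Proposition~\ref{prop:dual}(b), these chains all lie in one compact set. So we may assume that they converge in the Hausdorff metric to a compact chain of profiles from $0$ to $\rho$. Index its elements $\rho^t$ by their mass $t$ on one axis. Then $t$ ranges over a closed set $E\subseteq[0,W]$, where $\rho^W=\rho$.

Let $t_\alpha\le t_\beta$ be the limiting masses of $\{p_\eps>0\}$ and $\{p_\eps\ge0\}$. The set $E$ misses $(t_\alpha,t_\beta)$. Increments of the chain within $[0,t_\alpha]$ are $\{\alpha\}$-feasible, and increments within $[t_\beta,W]$ are $\{\beta\}$-feasible.

For $t\in E\cap(0,W)$, write $\rho^t=\lim r_\eps\one_{\{p_\eps>q_\eps\}}$. Both this event and its complement have mass bounded below, so $q_\eps\to0$. Take the fronts of Proposition~\ref{prop:dual}(c). Add a supplier at the upper end of each bin whose upper end is not reached by $\{p_\eps>q_\eps\}$, and pass to the limit. We obtain a front of bounded size, with heights among those of $\Sigma$, whose measure $e^t$ satisfies
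\[
\partial\rho^t=e^t-\sum_{\text{upper ends }y\text{ of bins}}m_y\at y .
\]
Its level is $\alpha$ if $t<t_\alpha$, and $\beta$ if $t>t_\beta$. Hence, if $t_k\in E$ converges strictly monotonically to $t$, Proposition~\ref{prop:rigid} applies along a subsequence. It shows that $|\rho^{t_k}-\rho^t|$ is $J$-polygonal for some $k$.

Let $t$ be the supremum of the masses of the $J$-polygonal elements of the chain. By the last statement, $\rho^t$ is $J$-polygonal. So $t<W$, and $E$ cannot accumulate at $t$ from above. Therefore $t$ has an immediate successor $t'\in E$, and $\rho^{t'}-\rho^t$ is not $J$-polygonal. By Hausdorff convergence this gap is a limit of gaps. That is, there are levels $q=q_\eps$ with
\[
r_\eps\one_{\{p_\eps>q\}}\to\rho^t,\qquad r_\eps\one_{\{p_\eps\ge q\}}\to\rho^{t'} .
\]
As $\Pb_\eps(p_\eps=q)\to t'-t>0$, we have $q\to0$. We may assume that $q$ has constant sign or is always zero.

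\step{Step 3: the system $\tS$.}
Up to null sets, cut each bin into maximal intervals labelled $+$, $0$ or $-$ according to the sign of $p_\eps-q$. We may assume that the pattern of labels is fixed and the endpoints converge. Call an interval \emph{long} if its limit has positive length, and \emph{short} otherwise. Let $U$ and $L$ be the unions of the limits of the long $+$ and long $-$ intervals. Then $\rho\one_U$ and $\rho\one_L$ are profiles of measures on $\Gamma$.

The bins of $\tS$ are the limits of the long $0$ intervals, with inherited heights. Its cells are the limits of those products of long $0$ intervals whose $\Pb_\eps$-mass has a positive limit. Its interval is $\{\alpha\}$, $J$ or $\{\beta\}$ according as $q>0$, $q=0$ or $q<0$. A weak limit of the restrictions of $\Pb_\eps$ to $\{p_\eps=q\}$ is a solution, and $\rho_\tS=\rho^{t'}-\rho^t$.

If the interval differs from $J$, we are in case (i). So assume it equals $J$. This means that $q=0$ or $\alpha=\beta$. In either case, $\rho\one_L$ is $\{\beta\}$-feasible and $\rho\one_U$ is $\{\alpha\}$-feasible.

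Let $J_\eps=[\alpha_\eps,\beta_\eps]$ be the set of minimisers of $\varphi(s)+qs$. It converges to $J$. Consider a product of long $0$ intervals that gives a cell of $\tS$. On its sides $g_\eps$ is affine with slope $q$, and it contains a zero of $\Psi_\eps$ with $S\in J_\eps$. So, on this product,
\begin{equation}
\Psi_\eps=\varphi(S)+qS-\min_s\,(\varphi(s)+qs).
\label{eq:flat}
\end{equation}

\step{Step 4: $\tS\ne\Sigma$.}
Otherwise the block of $\sigma$ lies, for small $\eps$, in a product on which \eqref{eq:flat} holds. At its level, $\varphi=0$ and $\Psi_\eps=q^2/4$. Thus $\int g_\eps\sigma=q^2/4$. Also $\int g_\eps\rho=\int\Psi_\eps\,d\Pb\ge0$. Therefore
\[
\tfrac14q^2\,\Pb_\eps(p_\eps=q)\ \le\ v_\eps=-\int g_\eps r_\eps\ \le\ \tfrac14\eps q^2 .
\]
For small $\eps$ this forces $q=0$ and $v_\eps=0$, a contradiction.

\step{Step 5: cornered ends of $\tS$.}
An end of $\tS$ that is a cornered end of the surrounding bin of $\Sigma$ is cornered, because cells have only shrunk.

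Next suppose a long $0$ interval with upper end $z$ is followed, in the same bin, by a $-$ interval. Take a product as in \eqref{eq:flat} that uses it, with other sides $(a_j,b_j)$. We have $z+\sum b_j>\alpha_\eps$. If also $z+\sum a_j<\beta_\eps$, then for small $h>0$ some point with coordinate $z+h$, and other coordinates in the $(a_j,b_j)$, has $S\in J_\eps$. There $\Psi_\eps=\int_z^{z+h}(p_\eps-q)<0$, which is impossible. So the limit of $z$ is cornered in $\tS$. Symmetrically, a long $0$ interval preceded by a $+$ interval has a cornered lower end in the limit.

\step{Step 6: ascents and descents.}
In each bin, ignore the short $0$ intervals and put a formal label $-$ before the lower end. A \emph{descent} is the upper end of a $+$ interval whose next label is now $-$. An \emph{ascent} is the lower end of a $+$ interval whose previous label is now $-$.

Let $z$ be a descent, and let $x\in\tau\in\mathcal T(z)$ in the front of Proposition~\ref{prop:dual}(c). We claim that $x$ is an ascent. Let $\ell\ge0$ be the length of the $0$ interval just after $z$, and $\ell'\ge0$ that of the $0$ interval just before $x$, where an absent interval has length zero. Moving these coordinates to $z+h$ and $x-h$ within their bins gives
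\[
0\le\Psi_\eps=\int_z^{z+h}(p_\eps-q)-\int_{x-h}^x(p_\eps-q).
\]
If $\ell'>\ell$, this fails for $h$ slightly above $\ell$. So $\ell'\le\ell$, and the $0$ interval before $x$ is short or absent. If a $+$ interval preceded it, the inequality would fail for $h$ slightly above $\ell'$. This proves the claim.

Use the heights of $\Sigma$. Let $A$ be the total height of the ascents that do not converge to a cornered end of their bin. Let $D_0$ and $D_1$ be the total heights of the descents converging to interior points and to free ends, respectively. Apply \eqref{eq:front} with $\delta=1$ on the ascents counted in $A$, and $\delta=0$ elsewhere. Limits of the tuples lie in closed cells and have $S\in J$. By (V), $\delta(\tau)=n-1$ for the descents counted in $D_0$, and $\delta(\tau)\ge n-2$ for those counted in $D_1$. Letting $\eps\to0$ gives
\begin{equation}
4D_0+D_1\le A .
\label{eq:count}
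\end{equation}

\step{Step 7: the index.}
Define the signed atomic measure
\[
\nu:=e^-_\Sigma-e^-_\tS-\partial(\rho\one_L),
\]
working separately on each closed bin of $\Sigma$. Its total mass is $\Phi(\Sigma)-\Phi(\tS)$. It has no atom inside a bin of $\tS$. At any other point $y$, assign a sign to each side of $y$ as follows.
\begin{center}
\begin{tabular}{lcc}
What lies on that side of $y$ & Left side & Right side\\ \hline
$U$ & $+$ & $+$\\
$L$ & $-$ & $-$\\
a bin of $\tS$, with its end $y$ free / cornered & $+\,/\,-$ & $-\,/\,+$\\
the outside of the bin of $\Sigma$, with $y$ free / cornered & $-\,/\,+$ & $+\,/\,-$
\end{tabular}
\end{center}
Reading off the three terms of $\nu$ gives, in a bin of height $m$,
\[
\nu(\{y\})=m\bigl(\one\{\text{left sign is }-\}-\one\{\text{right sign is }-\}\bigr).
\]
So $\nu\ge0$ at the free ends of $\Sigma$, and $\nu\le0$ at its cornered ends. Let $N_+$ be the total positive mass. Let $N_0$ and $N_1$ be the absolute negative masses at interior points and at cornered ends.

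Suppose $y$ is not a cornered end of $\Sigma$. List in order the labels of the $\pm$ intervals whose limiting closures contain $y$, starting with the formal label if $y$ is the lower end of the bin. If the list is empty, no ascent or descent converges to $y$, and $\nu(\{y\})\ge0$. Otherwise the number of ascents less the number of descents converging to $y$ is
\[
\one\{\text{first label is }-\}-\one\{\text{last label is }-\}.
\]
By Step~5 and the table, a first label $-$ forces the left sign $-$, and a last label $+$ forces the right sign $+$. Hence $\nu(\{y\})$ is at least $m$ times this difference. Summing over $y$ and using \eqref{eq:count},
\[
N_+-N_0\ge A-D_0-D_1\ge3D_0\ge3N_0 .
\]
The last inequality holds because a descent converges to each negative interior atom. Thus $N_0\le N_+/4$.

By Step~5, a negative atom at a cornered upper end of $\Sigma$ has $U$ on its left. Apply \eqref{eq:near} and Lemma~\ref{lem:test}, with $\delta\equiv1$, to a measure on $\Gamma$ with profile $\rho\one_U$. These ends then have at most a quarter of the total height of the free lower ends with $U$ on their right. Each of the latter is a positive atom of $\nu$. The same holds for cornered lower ends, with $L$ and the free upper ends. Thus $N_1\le N_+/4$.

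We conclude that $\Phi(\Sigma)-\Phi(\tS)=N_+-N_0-N_1\ge N_+/2$. If $N_+>0$, we are in case (ii). Otherwise $\nu=0$, and \eqref{eq:order} holds with $T^-=\rho\one_L$ and $T^+=\rho\one_U$. With Step~4, this is case (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Suppose the theorem fails. The supports are bounded, so we may take $J$ compact. The counterexample gives a feasible system, whose bins are the intervals on which the profile is a positive constant and whose cells are all products that meet $\{S\in J\}$. Let $M$ be its finite set of heights.

Call a system \emph{bad} if it is feasible, has heights in $M$, and its profile is not polygonal for its own interval. If some bad system has a one-point interval, replace $J$ by that interval. This excludes case (i) of Proposition~\ref{prop:descent}. From now on, all systems have the interval $J$.

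By Proposition~\ref{prop:corner}, a feasible system has at most $2\Phi/\min M$ bins. So only finitely many values of $\Phi$ lie below any bound. Let $\Phi_0$ be the least index of a bad system.

\step{Step 1: every sequence $\Sigma_1\succeq\Sigma_2\succeq\cdots$ of bad systems of index $\Phi_0$ has a bad lower bound.}
Pass to a subsequence along which the numbered bins have fixed heights, cells and types of ends, and convergent endpoints. Form $\Sigma_\infty$ from the limiting bins of positive length and the limiting open cells that meet $\{S\in J\}$. It lies in every $\Sigma_k$, and a weak limit of solutions shows that it is feasible.

Let $e^\pm_\infty:=\lim e^\pm_{\Sigma_k}$. Letting the smaller system in \eqref{eq:order} tend to the limit gives
\[
\rho_{\Sigma_k}=T^-_k+\rho_{\Sigma_\infty}+T^+_k,\qquad
\partial T_k^-=e^-_{\Sigma_k}-e^-_\infty,\qquad\partial T^+_k=e^+_\infty-e^+_{\Sigma_k},
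\]
where $T_k^-$ is $\{\beta\}$-feasible and $T_k^+$ is $\{\alpha\}$-feasible. By Propositions~\ref{prop:corner} and~\ref{prop:rigid}, both are $J$-polygonal for large $k$. So $\Sigma_\infty$ is bad, and $\Phi(\Sigma_\infty)\ge\Phi_0$.

It remains to show that $e^\pm_\infty=e^\pm_{\Sigma_\infty}$. Cornered ends of surviving bins stay cornered. Hence
\[
\Phi_0-\Phi(\Sigma_\infty)=h_{\rm free}-h_{\rm corn}+h_{\rm new}.
\]
Here $h_{\rm free}$ and $h_{\rm corn}$ are the total heights of the vanishing bins with two free ends and two cornered ends, respectively. The term $h_{\rm new}$ is the total height of the free ends of surviving bins that become cornered.

Suppose a bin $(a,b)$ has two cornered ends. Every cell using it satisfies $b+\sum a_j\ge\beta$ and $a+\sum b_j\le\alpha$. So $\sum(b_j-a_j)\le b-a$. Since $n\ge3$, the same two inequalities show that both ends of every $(a_j,b_j)$ are free. Apply \eqref{eq:front} in $\Sigma_k$, with $\delta$ the indicator of the lower ends of the vanishing bins that have two free ends. This gives $4h_{\rm corn}\le h_{\rm free}$.

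Therefore $h_{\rm free}=h_{\rm corn}=h_{\rm new}=0$. A vanishing bin with one end of each type contributes nothing to $e^\pm_\infty$. Thus $e^\pm_\infty=e^\pm_{\Sigma_\infty}$, and $\Sigma_\infty\preceq\Sigma_k$ for all $k$.

\step{Step 2: a minimal bad system.}
Start from a bad $\Sigma_1$ of index $\Phi_0$. Choose a bad $\Sigma_{k+1}\preceq\Sigma_k$ whose total cell volume is within $1/k$ of the infimum over all such choices. Let $\Sigma_\infty$ be a bad lower bound. By transitivity, all bad systems below $\Sigma_\infty$ have the same volume. Among them, let $\Sigma$ have the most bins.

If $\tS\preceq\Sigma$ is bad, its cells fill those of $\Sigma$ up to null sets. Its bins then fill those of $\Sigma$, and are no more numerous. Hence $\tS=\Sigma$.

\step{Step 3: $\Sigma$ is reduced.}
Suppose no solution charges some cell. Deleting that cell gives a bad system in which cornered ends remain cornered. By the minimality of $\Phi_0$, no end changes type. The new system is then $\preceq\Sigma$, contrary to Step~2. So an average of solutions charges every cell.

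Suppose a point $y$ of a bin is not a coordinate of any point of $\Gamma_\Sigma$. Each cell using the bin then has $y+\sum a_j\ge\beta$ or $y+\sum b_j\le\alpha$. Split the bin at $y$, and let the cell use the left part in the first case and the right part in the second. The domain is unchanged, cornered ends remain cornered, and both new ends are cornered. This gives a bad system of smaller index, which is impossible.

\step{Step 4: contradiction.}
By Proposition~\ref{prop:flex}, $\Sigma$ is not flexible, so Proposition~\ref{prop:descent} applies. Case (i) was excluded at the outset, case (ii) contradicts the choice of $\Phi_0$, and case (iii) contradicts Step~2.
\end{proof}

\section{Proofs of Theorems~\ref{thm:decide}, \ref{thm:var} and \ref{thm:basket}}
\label{app:app}
For fixed $N$, the identity of measures in \eqref{eq:finite} says that both sides have the same mass at every real point. For rational data this is a first-order condition with rational coefficients. By quantifier elimination, its solvability is decidable. For the same reason, the largest or smallest element of a set of reals defined by such conditions is algebraic.

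\begin{proof}[Proof of Theorem~\ref{thm:decide}]
If the problem is feasible, Step~2 of Algorithm~\ref{alg} never rejects, and Step~1 succeeds for some $N$ by Theorem~\ref{thm:main}. If it is infeasible, Step~1 never succeeds. Step~2 must then reject for some $N$. Otherwise, putting the masses at the centres of the cubes and taking a weak limit would give a member of $\mathcal D$ carried by $\{S\in J\}$.

For joint mixability, take $J$ to be the sum of the means. A histogram is the density of a sum exactly when its reflection can be coupled with the summands so that the total is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Suppose $\Pb\in\mathcal D$ has $\Pb(S\ge s)\ge\lambda>0$. Take a submeasure of mass $\lambda$ on that event. Each of its marginals is stochastically dominated by the upper tail of $\rho_i$ of mass $\lambda$. The monotone maps onto those tails only increase the coordinates. So the profile of upper tails is $[s,\infty)$-feasible, and hence $[s,\infty)$-polygonal. The remaining profile is $\R$-feasible by independent coupling, and hence $\R$-polygonal. Their sum is the profile of a polygonal member of $\mathcal D$ with $\Pb(S\ge s)\ge\lambda$.

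By weak compactness, the set of achievable pairs $(s,\lambda)$ is closed. So both suprema are attained, and are attained by polygonal couplings. (If the maximal probability is $0$, any polygonal coupling will do.) Each value is therefore the maximum over solutions of \eqref{eq:finite}, with $J=\R$, for one fixed $N$. For such a solution, $\Pb(S\ge s)$ is the total weight of the segments of level at least $s$. Thus the values are algebraic for rational data.

Finally, $\operatorname{VaR}^{\rm upper}_\eta\ge s$ exactly when the upper tails of mass $1-\eta$ form an $[s,\infty)$-feasible profile. Once normalised, these tails are rational histograms, so Theorem~\ref{thm:decide} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basket}]
Let $s_1<\dots<s_l$ be the kinks of $\varphi$, with $s_0:=-\infty$ and $s_{l+1}:=\infty$. Mollify $\varphi$ at scale $1/k$ and add $s^2/k$, obtaining a strictly convex $\varphi_k$. Apply Proposition~\ref{prop:dual} to $\varphi_k$, with $r=\rho$ and all boxes allowed, and let $\Pb_k$ be the minimiser.

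By (a), the event $\{S<s_j\}$ agrees $\Pb_k$-a.e.\ with $\{p(y_i)>-\varphi_k'(s_j)\}$, for every $i$. By (b), the restriction of $\Pb_k$ to $\{s_j\le S<s_{j+1}\}$ therefore has profile $\rho\one_{A_{jk}}$, where $A_{jk}$ is a union of a bounded number of intervals. Along a subsequence, these profiles converge in $L^1$ and the restrictions converge weakly. Since $\varphi_k\to\varphi$ uniformly on bounded sets, the sum of the limits solves \eqref{eq:problem}.

The $j$-th limit has a profile and is carried by $\{s_j\le S\le s_{j+1}\}$. By Theorem~\ref{thm:main}, it can be replaced by a polygonal measure with the same two properties. The objective is unchanged, because $\varphi$ is affine on that range. So the minimum is attained with some number $N$ of segments, and is algebraic for rational data.

To compare the minimum with a rational $a$, run two searches in turn. The first looks for an $N$-segment coupling of value at most $a$. The second solves the dyadic linear programmes in which each cube costs the least value of $\varphi(S)$ on it, and looks for a value above $a$. These values are lower bounds and converge to the minimum, since $\varphi$ is Lipschitz. Exactly one of the searches succeeds.
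\end{proof}

\end{document}
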